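\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,boxed]{algorithm2e}

\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\newcommand{\pscal}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\kout}{k_{\mathrm{out}}}
\newcommand{\kin}{k_{\mathrm{in}}}
\newcommand{\mf}{\mathsf h}
\newcommand{\Smem}{\mathsf S}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\G}{\mathsf G}
\newcommand{\Cx}{\mathsf C}
\newcommand{\K}{\mathcal K}
\newcommand{\cone}{\mathcal C}

\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Prox-Preconditioned finite-sum optimization:\\ minimax complexity bounds}
\author{Claude}
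\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax complexity of the nonconvex problems addressed by the
{\tt 3P-SPIDER} algorithm is determined, as a function of the number $n$ of
examples, the precision $\epsilon$, the Lipschitz constants and the condition
number $\kappa$ of the preconditioner. Three settings which share the rate
$n^{1/2}/\epsilon$ for fixed $\kappa$ turn out to be different. Uniformly in
$\kappa$, the optimal rate is $n^{1/2}/\epsilon$ for an explicit
preconditioner, $n^{2/3}/\epsilon$ for an implicit one, and
$n^{3/4}/\epsilon$ for an explicit one combined with a proximal step. The
upper and lower bounds match up to universal constants in the first and third
settings, and up to one logarithm in the second. In particular, the exponent
$2/3$ of {\tt SVRG}, which is suboptimal for gradients, is optimal for mean
fields that are only known to have a smooth Lyapunov function. For a single
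implicitly preconditioned field, randomization lowers the dependence on
$\kappa$ from $\kappa^{1/2}$ to $\kappa^{1/3}$.
\end{abstract}

\noindent{\bf Keywords.} Finite sum optimization, Preconditioning, Variance
reduction, Stochastic Approximation, Lower bounds.

\section{Introduction}
Let $\Sset\subseteq\rset^q$ be closed and convex, $W$ be smooth and $g$ be
convex, with $g=+\infty$ outside $\Sset$. We look for a solution of
\begin{equation}\label{eq:problem}
s\in\Sset:\qquad 0\in\nabla W(s)+\partial g(s),
\end{equation}
when the gradient is only available through the terms of a preconditioned
finite sum
\begin{equation}\label{eq:field}
\mf(s)\eqdef\frac1n\sum_{i=1}^n\mf_i(s)=-B(s)^{-1}\nabla W(s).
\end{equation}
The matrix $B(s)$ is \emph{explicit} if the algorithm can evaluate it, and
\emph{implicit} if it only appears in the analysis. Incremental versions of
the Expectation-Maximization (EM) algorithm are of the second kind.

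When $B$ is the identity, $O(n^{2/3}/\epsilon)$ evaluations of the $\mf_i$'s
suffice for {\tt SVRG} to reach $\epsilon$-stationarity \cite{reddi}, and
$O(n^{1/2}/\epsilon)$ for {\tt SPIDER} \cite{nguyen,fang}. The latter rate is
optimal under mean-square smoothness \cite{fang,zhougu}. For individually
smooth terms, see the ``dense weak hiding'' instances of
\cite[Appendix D]{qzhou}, which build on work of Peng et al. The same progress
from $n^{2/3}$ \cite{karimi,fiem} to $n^{1/2}$ \cite{spiderem} took place for
EM, and {\tt SPIDER} was then extended to Stochastic Approximation
\cite{dieuleveut}. With {\tt 3P-SPIDER}, Fort and Moulines \cite{fm21,fm23}
obtained the rate $n^{1/2}/\epsilon$ for
\eqref{eq:problem}--\eqref{eq:field}. By comparison with the gradient case,
this suggests that neither the preconditioner nor the proximal step has a
cost. However, the constants in these bounds grow with the condition number
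$\kappa$ of $B$. To our knowledge, no lower bound says whether they must.

This paper gives the complexity of \eqref{eq:problem}--\eqref{eq:field} in
terms of all the constants in the assumptions A1--A2 of \cite{fm21}
(Theorem~\ref{theo:main}). The main contribution is the lower bound for an
implicit preconditioner. It rests on a behavior which gradient fields do not
have: the flow of $\mf$ can move at unit speed while $W$ decreases through a
much slower drift, and the direction of this drift can be expensive to
estimate. Matching the lower bounds in all regimes requires new update rules.
The $\mf_i$'s are evaluated exactly throughout; the lower bounds hold a
fortiori when they are perturbed by simulation noise.

{\bf Notations.} $\|\cdot\|$ is the Euclidean norm and
$\|v\|_B^2\eqdef v^TBv$. We write $a\wedge b$ and $a\vee b$ for the minimum
and the maximum, and $a_+\eqdef a\vee0$. The letters $c,C$ denote positive
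universal constants which may change from line to line. They never depend on
a dimension.

\section{The lazy 3P-SPIDER and thinned SVRG algorithms}
We work in the framework of \cite{fm21}.
\begin{assumption}\label{hyp:W}
$\Sset\subseteq\rset^q$ is closed and convex. $W$ is $C^1$ near $\Sset$ and
$\nabla W$ is $L_{\dot W}$-Lipschitz on $\Sset$. The function $g$ is proper,
convex and lower semi-continuous on $\Sset$. The initial point satisfies
$(W+g)(s_{\rm init})-\inf_\Sset(W+g)\le\Delta$.
\end{assumption}
\begin{assumption}\label{hyp:B}
\eqref{eq:field} holds on $\Sset$, with $B(s)$ measurable, symmetric and with
spectrum in $[v_{\min},v_{\max}]$, $v_{\min}>0$. Each $\mf_i:\Sset\to\rset^q$
is $L_i$-Lipschitz, and $n^{-1}\sum_iL_i^2\le L^2$.
\end{assumption}
Let $\Prox_{B,\gamma g}(s)$ be the minimizer on $\Sset$ of
$\gamma g+\frac12\|\cdot-s\|_B^2$. Stationarity is measured by
\[
\G(s)\eqdef\gamma^{-1}\left(\Prox_{B(s),\gamma g}(s+\gamma\mf(s))-s\right),
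\qquad\gamma\eqdef v_{\min}/(2L_{\dot W}).
\]
A random point $\hat s$ is $\epsilon$-stationary if
$\PE\|\G(\hat s)\|^2\le\epsilon$. The problem is called \emph{unconstrained}
when $g=0$ and $\Sset=\rset^q$; then $\G=\mf$. Besides $n$, three
dimensionless parameters matter:
\[
\kappa\eqdef\frac{v_{\max}}{v_{\min}},\qquad
\mu\eqdef\frac{L_{\dot W}}{v_{\min}L},\qquad
T\eqdef\frac{L\Delta}{v_{\min}\,\epsilon}.
\]
They are unchanged when $\mf_i$, $B$, $(W,g)$ and $\epsilon$ are divided by
$L$, $v_{\min}$, $Lv_{\min}$ and $L^2$ respectively, and $\G$ is then divided
by $L$. In the algorithms and the proofs we therefore assume
\begin{equation}\label{eq:norm}
L=v_{\min}=1,\quad v_{\max}=\kappa,\quad L_{\dot W}=\mu,\quad
\gamma=1/(2\mu),\quad T=\Delta/\epsilon.
\end{equation}

Both algorithms run $\kout$ outer loops. The first one starts from
$s_{\rm init}$, and each of the others from the end point of the previous one.
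The output $\hat s$ is drawn uniformly among the points
$s_0,\dots,s_{\kin-1}$ of all the outer loops.

\begin{algorithm}[htbp]
\caption{One outer loop of lazy {\tt 3P-SPIDER}.\label{algo:spider}}
\KwData{$s_0$, $\kin$, and one of the rules (a), (b), (c).}
$\ell=\lceil\kin/n\rceil$, $\mathsf b=\lceil n/\kin\rceil$,
$\omega=\mu\sqrt n$, $\Smem_0=\mf(s_0)$\;
\For{$k=0,\dots,\kin-1$}{
\uIf{$k$ is a positive multiple of $\ell$}{
draw a batch $\mathcal B$ of $\mathsf b$ independent uniform indices\;
$\Smem_k=\Smem_{k-\ell}+\mathsf b^{-1}\sum_{i\in\mathcal B}
(\mf_i(s_k)-\mf_i(s_{k-\ell}))$\;}
\ElseIf{$k>0$}{$\Smem_k=\Smem_{k-1}$\;}
(a) $s_{k+1}=s_k+\gamma B(s_k)^{-1}\Smem_k$\;
(b) $s_{k+1}=\Prox_{B(s_k),\gamma g}(s_k+\gamma H_k)$ with $H_k=\Smem_k$\;
(c) as in (b), with
$H_k=(B(s_k)+\omega\mathrm I)^{-1}(\omega\Smem_k+B(s_0)\Smem_0)$\;}
\end{algorithm}

In Algorithm~\ref{algo:spider}, rule (b) is {\tt 3P-SPIDER}, except that the
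control variate may stay frozen for several steps. It does not use $B$ when
the problem is unconstrained. Rule (a), meant for unconstrained problems,
applies the preconditioner a second time, so that the estimation error is no
longer amplified by $B$. Rule (c) trusts $\Smem_k$ in the directions where $B$
is small, and the last exact gradient $-B(s_0)\Smem_0$ in those where $B$ is
large.

\begin{algorithm}[htbp]
\caption{One outer loop of thinned {\tt SVRG}.\label{algo:svrg}}
\KwData{$s_0$ and $\nu>0$.}
$\Theta=(n/\nu)^{1/3}/5$, $\kin=n\vee\lceil20\nu\Theta\rceil$,
$\gamma'=\Theta/\kin$, $\varpi=n/\kin$; compute $\mf(s_0)$\;
\For{$k=0,\dots,\kin-1$}{
$H_k=\mf(s_0)$\;
with probability $\varpi$, draw a uniform index $i$ and add
$\varpi^{-1}(\mf_i(s_k)-\mf_i(s_0))$ to $H_k$\;
$s_{k+1}=s_k+\gamma'H_k$\;}
\end{algorithm}

Algorithm~\ref{algo:svrg} never uses $B$. It is {\tt SVRG} with a mean batch
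size that may be less than one, so it is a randomized method even when $n=1$.
A similar thinning is used for Langevin dynamics in \cite{poisson}.

\section{Convergence in expectation and minimax complexity}
\begin{proposition}\label{prop:spider}
Assume A\ref{hyp:W} and A\ref{hyp:B}; for rule (a), assume also that the
problem is unconstrained. Set $\bar\kappa=1$, $\kappa$, $\mu\sqrt n$ for the
rules (a), (b), (c) respectively, and
$\kin=1\vee\lfloor\gamma^{-1}\sqrt{n/(24\bar\kappa)}\rfloor$. Then
Algorithm~\ref{algo:spider} satisfies
$\PE\|\G(\hat s)\|^2\le20\Delta/(\kout\kin\gamma)$. It reaches
$\epsilon$-stationarity with at most
$C(n+(\sqrt{n\bar\kappa}\wedge n\mu)T)$ evaluations of the $\mf_i$'s.
\end{proposition}

\begin{proposition}\label{prop:svrg}
Assume A\ref{hyp:W} and A\ref{hyp:B} for an unconstrained problem. Let
$\nu\in\{\mu,\kappa\}$ satisfy $\nu\ge n^{-1/2}$. Then
Algorithm~\ref{algo:svrg} satisfies
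$\PE\|\mf(\hat s)\|^2\le8\Delta/(\kout\Theta)$. It reaches
$\epsilon$-stationarity with at most $C(n+n^{2/3}\nu^{1/3}T)$ evaluations in
expectation.
\end{proposition}

We now compare these bounds with those of arbitrary algorithms. An algorithm
knows $q,n,\Sset,g,s_{\rm init}$, $\epsilon$ and the constants
$L,L_{\dot W},v_{\min},v_{\max},\Delta$. It may be randomized. It queries pairs
$(i,s)$ with $s\in\Sset$, chosen adaptively without any other restriction, and
receives $\mf_i(s)$. We distinguish three settings.
\begin{itemize}
\item[(E)] The problem is unconstrained, and $B$ can be evaluated for free.
\item[(I)] The problem is unconstrained, and only the $\mf_i$'s can be
evaluated.
\item[(P)] $g$ and $\Sset$ are arbitrary; $B$ and $\Prox$ can be evaluated for
free.
\end{itemize}
For $X\in\{E,I,P\}$, let $\K_X$ be the infimum of the worst-case expected
number of queries, over the algorithms which return an $\epsilon$-stationary
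point for every problem of setting $X$ satisfying A\ref{hyp:W} and
A\ref{hyp:B}, in every dimension.

\begin{theorem}\label{theo:main}
Set $\Lambda_E=\Lambda_P=1$, $\Lambda_I=\log(2+\kappa\wedge(n\vee\mu))$ and
\begin{align*}
\Cx_E&\eqdef\min\{n^{1/2},\ n\mu\},\\
\Cx_I&\eqdef\min\{(n\kappa)^{1/2},\ n^{2/3}(\kappa\wedge\mu)^{1/3},\ n\mu\},\\
\Cx_P&\eqdef\min\{(n\kappa)^{1/2},\ n^{3/4}\mu^{1/2},\ n\mu\}.
\end{align*}
For $X\in\{E,I,P\}$ and all $n\ge1$, $\kappa\ge1$, $\mu>0$, $T>0$,
\[
\K_X\le C\,(n+\Cx_XT).
\]
If in addition $\kappa\ge C$ and $T\ge C\Lambda_X(1+n/\Cx_X)$, then
\[
\K_X\ge c\,\Cx_XT/\Lambda_X.
\]
The lower bounds hold even if $L_i\le L$ is required for every $i$.
\end{theorem}

\begin{theorem}\label{theo:det}
Let $\K_I^{\rm det}$ be defined as $\K_I$, for deterministic algorithms. If
$\mu\ge\kappa\ge C$ and $T\ge C\log\kappa$, then
\[
c\,n\sqrt\kappa\,T/\log\kappa\le\K_I^{\rm det}\le C\,n\sqrt\kappa\,T.
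\]
\end{theorem}

The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}. The conditions
on $T$ hold as soon as $\epsilon$ is small enough. The next table gives the
complexity divided by $T$ in two regimes, up to constants and to the logarithm
in setting (I).
\begin{center}
\begin{tabular}{l|ccc}
&explicit&implicit&explicit and proximal\\\hline
$\mu=1$, $\kappa\ge\sqrt n$&$n^{1/2}$&$n^{2/3}$&$n^{3/4}$\\
$n=1$, $\mu\ge\kappa$&$1$&$\kappa^{1/3}$&$\kappa^{1/2}$
\end{tabular}
\end{center}
Thus both an implicit preconditioner and a proximal step have a polynomial
cost. In the second line, deterministic algorithms need $\kappa^{1/2}$ in
setting (I). This differs from the case of a single gradient field, where
randomization does not improve the dimension-free complexity \cite{carmon}.

With the tuning proposed there, the bound of \cite[Theorem 1]{fm21} is no
better than $\sqrt n(\mu+\kappa)T$. We claim little novelty for three terms of
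the upper bounds: $n\mu$ corresponds to the batch method, $\sqrt{n\kappa}$
follows from the {\tt SPIDER} argument of \cite{spiderem,fm23}, and
$n^{2/3}\mu^{1/3}$ follows from the {\tt SVRG} argument of \cite{reddi,fiem}
when $\mu\le n$. The terms $\sqrt n$ in (E), $n^{2/3}\kappa^{1/3}$ in (I) and
$n^{3/4}\mu^{1/2}$ in (P) appear to be new, as do the lower bounds for (I) and
(P). The lower bound for (E) is a bound for gradients, in the line of
\cite{fang,zhougu,qzhou}; we prove the version that is needed for (P).

\section{Application: Stochastic Approximation and incremental EM}
Stochastic Approximation usually assumes no matrix $B$, but only that $W$ is a
Lyapunov function for the mean field (see e.g.\ \cite{dieuleveut}):
\begin{equation}\label{eq:lyap}
\pscal{\nabla W(s)}{\mf(s)}\le-v_{\min}\|\mf(s)\|^2,\qquad s\in\rset^q.
\end{equation}

\begin{corollary}
In setting (I), replace the condition on $B$ in A\ref{hyp:B} by
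\eqref{eq:lyap}, and let $\mu\ge1$. For $\epsilon$ small enough, the minimax
number of queries is
\[
n^{2/3}\,\frac{L^{2/3}L_{\dot W}^{1/3}\,\Delta}{v_{\min}^{4/3}\,\epsilon}
\]
up to a factor between $c/\log(2+n\vee\mu)$ and $C$.
\end{corollary}
\begin{proof}
This quantity is $n^{2/3}\mu^{1/3}T$. For $\nu=\mu$, the proof of
Proposition~\ref{prop:svrg} uses $B$ only through \eqref{eq:lyap}. Conversely,
A\ref{hyp:B} implies \eqref{eq:lyap}, so Theorem~\ref{theo:main} applies with
$\kappa$ arbitrarily large.
\end{proof}

In EM for exponential families, a query is the conditional expectation of one
example, and the methods of \cite{karimi,fiem,spiderem} belong to setting (I).
When $\mu$ is of order one, Theorem~\ref{theo:main} shows that neither family
of methods supersedes the other. The {\tt SPIDER} rate is optimal for
$\kappa\le n^{1/3}$, and the older rate $n^{2/3}$ is optimal for
$\kappa\ge n^{1/3}$, up to the logarithm. To do better one must use more of the
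model. For instance, $B(s)$ is the Jacobian of the M-step expressed in natural
parameters \cite{spiderem}, and it does not involve the data. If it can be
computed, rule (a) gives the rate $\sqrt n$ whatever $\kappa$.

The lower bounds concern the class A\ref{hyp:W}--A\ref{hyp:B}. We do not claim
that the hard instances come from a latent variable model.

\section{Proofs of the upper bounds}\label{sec:upper}
\subsection{Proof of Proposition~\ref{prop:spider}}
Consider one outer loop, and set $F\eqdef W+g$ and
$e_k\eqdef\Smem_k-\mf(s_k)$. For rule (a), let $d_k\eqdef\gamma\|\Smem_k\|$ and
$\eta_k\eqdef\|e_k\|$. For (b) and (c), let $d_k\eqdef\|s_{k+1}-s_k\|$ and
$\eta_k\eqdef\|H_k-\mf(s_k)\|_{B(s_k)}$. In all cases
$\|s_{k+1}-s_k\|\le d_k$ and $\eta_0=0$. We first show that
\begin{equation}\label{eq:descent}
F(s_{k+1})\le F(s_k)-\frac{d_k^2}{4\gamma}+\frac\gamma2\eta_k^2,\qquad
\|\G(s_k)\|\le\frac{d_k}\gamma+\eta_k.
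\end{equation}
For (a), the increment of $W$ is at most
$-\gamma\pscal{\mf(s_k)}{\Smem_k}+\gamma\|\Smem_k\|^2/4$, and
$2\pscal{\mf(s_k)}{\Smem_k}\ge\|\Smem_k\|^2-\|e_k\|^2$. The second inequality
is the triangle inequality. For (b) and (c), write $v=s_{k+1}-s_k$ and
$B=B(s_k)$. The optimality condition of the proximal step gives
$g(s_{k+1})-g(s_k)\le\pscal{BH_k}v-\|v\|_B^2/\gamma$. Hence
\[
F(s_{k+1})-F(s_k)\le\eta_k\|v\|_B-\|v\|_B^2/\gamma+\|v\|^2/(4\gamma),
\]
and Young's inequality gives the first bound. The second one holds because
$\Prox_{B,\gamma g}$ is $1$-Lipschitz for $\|\cdot\|_B$, and
$\|\cdot\|\le\|\cdot\|_B$.

Let $D\eqdef\sum_{k<\kin}\PE d_k^2$. Let $k'$ be the largest multiple of $\ell$
not exceeding $k$. Then $e_{k'}$ is a sum of martingale increments, so that
\[
\PE\|e_{k'}\|^2\le\frac1{\mathsf b}\sum_{1\le j\le k'/\ell}
\PE\|s_{j\ell}-s_{(j-1)\ell}\|^2\le\frac\ell{\mathsf b}D\le\frac{2\kin}nD.
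\]
Also $\PE\|\mf(s_k)-\mf(s_{k'})\|^2\le(\ell-1)D\le\kin D/n$. Therefore
$\PE\|e_k\|^2\le6\kin D/n$. For (a) and (b), this proves
\begin{equation}\label{eq:eta}
\PE\eta_k^2\le6\bar\kappa\kin D/n.
\end{equation}
For (c), we have $H_k-\mf(s_k)=(B+\omega\mathrm I)^{-1}(\omega e_k+f_k)$, where
$f_k\eqdef\nabla W(s_k)-\nabla W(s_0)$ satisfies
$\PE\|f_k\|^2\le\mu^2\kin D=\omega^2\kin D/n$. Since
$b/(b+\omega)^2\le1/(4\omega)$ for every $b>0$, we get
$\eta_k^2\le(\omega\|e_k\|^2+\|f_k\|^2/\omega)/2$. So \eqref{eq:eta} holds with
$\bar\kappa=\omega$.

The choice of $\kin$ yields $\sum_k\PE\eta_k^2\le D/(4\gamma^2)$; when
$\kin=1$ the sum vanishes. By \eqref{eq:descent}, the outer loop decreases
$\PE F$ by at least $D/(8\gamma)$, and
$\sum_k\PE\|\G(s_k)\|^2\le5D/(2\gamma^2)$. Summing over the outer loops proves
the first claim. The second one follows because an outer loop uses at most
$5n$ evaluations and
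$\kin\gamma\ge\gamma\vee\frac12\sqrt{n/(24\bar\kappa)}$. \qed

\subsection{Proof of Proposition~\ref{prop:svrg}}
We first find a function $\Phi$ with $\Phi(s_{\rm init})-\inf\Phi\le\Delta$
such that for every $s$ there is a vector $\zeta$ satisfying
\begin{equation}\label{eq:Phi}
\Phi(s')\le\Phi(s)+\pscal\zeta{s'-s}+\nu\|s'-s\|^2\quad\forall s',\qquad
\pscal\zeta{\mf(s)}\le-\tfrac29\|\mf(s)\|^2.
\end{equation}
If $\nu=\mu$, take $\Phi=W$. If $\nu=\kappa$, take the Moreau envelope
$\Phi(s)=\min_y\{W(y)+\kappa\|s-y\|^2\}$, a device used for weakly convex
problems in \cite{davis}. Let $y$ be a minimizer and
$\zeta=2\kappa(s-y)=\nabla W(y)$. The first inequality follows by using $y$ as
a candidate in $\Phi(s')$. Since
$\|\zeta\|^2\le\kappa\|\mf(y)\|_{B(y)}^2$ and $\mf$ is $1$-Lipschitz,
\[
\pscal\zeta{\mf(s)}\le-\|\mf(y)\|^2_{B(y)}+\|\zeta\|^2/(2\kappa)
\le-\|\mf(y)\|^2/2.
\]
Moreover $\|s-y\|\le\|\mf(y)\|/2$, so $\|\mf(s)\|\le\frac32\|\mf(y)\|$. This
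proves \eqref{eq:Phi}.

In one outer loop, set $D\eqdef\sum_{k<\kin}\PE\|\mf(s_k)\|^2$ and
$\mathsf M\eqdef\max_{k<\kin}\PE\|s_k-s_0\|^2$. Given the past, $H_k$ has mean
$\mf(s_k)$ and variance at most $\|s_k-s_0\|^2/\varpi$. Splitting $s_k-s_0$
into a drift and a martingale gives
$\mathsf M\le2\gamma'\Theta D+2\Theta^2\mathsf M/n$. As $\nu\ge n^{-1/2}$, we
have $\Theta^2\le n/4$, whence $\mathsf M\le4\gamma'\Theta D$. By
\eqref{eq:Phi}, the outer loop decreases $\PE\Phi$ by at least
\[
\tfrac29\gamma'D-\nu\gamma'^2\left(D+\kin\mathsf M/\varpi\right)
\ge\gamma'D\left(\tfrac29-\nu\gamma'-4\nu\Theta^3/n\right)\ge\gamma'D/8.
\]
Sum over the outer loops, each of which uses $3n$ evaluations in expectation.
\qed

\subsection{Upper bounds in Theorems~\ref{theo:main} and~\ref{theo:det}}
For (E) use rule (a), and for (P) the better of (b) and (c). For (I) use the
better of rule (b) and Algorithm~\ref{algo:svrg} with $\nu=\kappa\wedge\mu$. If
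$\nu<n^{-1/2}$, then $n\mu\le n^{2/3}\nu^{1/3}$ and rule (b) is enough.

For Theorem~\ref{theo:det}, iterate $s\leftarrow s+\mf(s)/(2\sqrt\kappa)$ until
$\|\mf(s)\|^2\le\epsilon$. At any point $s'$ of the segment covered by a step,
$\|\mf(s')-\mf(s)\|_{B(s')}\le\|\mf(s)\|/2$, so that
$\pscal{\nabla W(s')}{\mf(s)}\le-\|\mf(s)\|^2/2$. Each step thus decreases $W$
by at least $\epsilon/(4\sqrt\kappa)$. \qed

\section{Proofs of the lower bounds}\label{sec:lower}
As in \cite{carmon,fang}, the hard instance is a chain of blocks which must be
discovered in order. Each block rests at a critical point from which one can
only escape through a hidden cone. Once a block has escaped, the next one
receives a weak push, of size $r$, towards its own cone. Such a chain has
points where the field is of order $r$. We remove them by running a clock at
unit speed during the push. The dissipation of the clock is paid for by the
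slow drift, and this requires $\kappa$ of order $r^{-2}$.

The push is hidden in weakly biased signs. These are spread over the examples,
as in \cite{qzhou}, and over time, as in the lower bounds for randomized
integration and initial value problems \cite{heinrich}.

\subsection{A potential with a hidden exit}
Let $u\in\rset^d$ be a unit vector. Let $f(z)=z^2$ on $[0,1]$ and $f(z)=2z-1$
on $[1,\infty)$. Define
\begin{gather*}
\sigma(x)\eqdef(2\pscal ux-\|x\|)_+,\qquad\cone\eqdef\{\sigma>0\},\\
V(x)\eqdef\tfrac12\|x\|^2-f(\sigma(x)),\qquad
U(y)\eqdef\tfrac12\|y\|^2-\sigma(y)^2-\pscal uy.
\end{gather*}
Outside the cone $\cone$, $\nabla V(x)=x$. Since $\sigma(x)\le\|x\|$, we have
$V\ge-1$ and
\begin{equation}\label{eq:VU}
\nabla V(x)-ru=r\nabla U(x/r),\qquad\|x\|\le1,\ r>0.
\end{equation}

\begin{lemma}\label{lem:V}
$\nabla V$ and $\nabla U$ are $21$-Lipschitz, and
\begin{equation}\label{eq:grad}
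23\|\nabla V(x)\|\ge\|x\|\wedge\|x-2u\|,\qquad23\|\nabla U(y)\|\ge1+\|y\|.
\end{equation}
There are a universal $c_0>0$ and a function $\phi$ such that
$|\phi(y)|\le C\log(2+\|y\|)$, $\|\nabla\phi\|\le C$, $\nabla\phi$ is
$C$-Lipschitz, and $\pscal{\nabla\phi}{\nabla U}\ge c_0$ on $\rset^d$.
\end{lemma}
\begin{proof}
We have $\nabla V(x)=x-f'(\sigma(x))(2u-x/\|x\|)$. The function
$f'\circ\sigma$ is $6$-Lipschitz and at most $2\|x\|$. This gives the Lipschitz
constant $1+18+2$, which passes to $\nabla U$ by \eqref{eq:VU} with $r\to0$.

Write $x=zu+x^\perp$ with $x^\perp\perp u$. For $r\ge0$, let
$\Gamma=\|\nabla V(x)-ru\|$. The formula for $\nabla V$ shows that
$\|x^\perp\|\le\Gamma$, hence $\|\nabla V(zu)-ru\|\le22\Gamma$. Now
$\nabla V(zu)$ equals $-|z|u$ for $z\le1$ and $(z-2)u$ for $z\ge1$. Taking
$r=0$ gives the first bound in \eqref{eq:grad}. For $\|x\|\le1$ we get
$\|x\|+r\le23\Gamma$, which is the second bound by \eqref{eq:VU}.

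Set $w(y)=(\|y\|^2+23^2)^{1/2}$, $Z=U/w$ and $\phi=\operatorname{arcsinh}Z$.
From $|U|\le Cw^2$ and $\|\nabla U\|\le Cw$, we see that $|Z|\le Cw$ and that
$\nabla Z$ is bounded and Lipschitz. This gives the first three properties of
$\phi$. By homogeneity, $2U(y)=\pscal y{\nabla U(y)}-\pscal uy$. Using
$w^2\ge46\|y\|$ and \eqref{eq:grad},
\[
\frac{|U|\,\|y\|}{w^2}\le\frac{\|\nabla U\|}2+\frac{\|y\|}{92}
\le\frac34\|\nabla U\|.
\]
Since $\nabla Z=\nabla U/w-Uy/w^3$, it follows that
$\pscal{\nabla Z}{\nabla U}\ge\|\nabla U\|^2/(4w)\ge cw$. Divide by
$\sqrt{1+Z^2}\le Cw$ to conclude.
\end{proof}
From now on, fix a universal $\delta\in(0,1/46]$ such that
$64\,\delta\sup\|\nabla\phi\|\le c_0/2$.

\subsection{The chain}
Take $N$ unit vectors $u_1,\dots,u_N$, and let $V_t,U_t,\phi_t,\cone_t$ be the
objects associated with $u_t$. Fix a smooth $\chi:\rset_+\to[0,1]$ equal to $1$
on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $x\in(\rset^d)^N$, define the
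gates
\[
\alpha_t(x)\eqdef\chi(\|x_t\|)\,\chi(\|x_{t-1}-2u_{t-1}\|),
\]
where the second factor is omitted for $t=1$. Note that $\nabla\alpha_t=0$
wherever $\alpha_t\in\{0,1\}$, and that $\alpha_{t+1}=0$ if
$x_t\notin\cone_t$.

Let $a_{t,i}:\rset\to\rset^d$ be periodic $C^1$ functions, with time averages
$\bar a_{t,i}$. Let $a_t$ and $\bar a_t$ be their means over $i$, and
$A_t(\tau)\eqdef\int_0^\tau(a_t-\bar a_t)$. We require, for all $t$ and
uniformly in time,
\begin{equation}\label{eq:push}
\|\bar a_t-ru_t\|\le\delta r,\quad\|A_t\|\le3\delta r,\quad
\|a_t\|\le r^{1/4},\quad\|a_t'\|\le1/r.
\end{equation}
The \emph{clock instance} has the variable
$s=(x_t,\tau_t)_{t\le N}\in(\rset^d\times\rset)^N$. The block $t$ of
$\mf_i(s)$ is
\begin{equation}\label{eq:clock}
\big(-\nabla V_t(x_t)+\alpha_t(x)\,a_{t,i}(\tau_t),\ \ \alpha_t(x)\big).
\end{equation}
The \emph{gradient instance} has the variable $s=x$, and $\mf_i=-\nabla W_i$
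with
\[
W_i(x)\eqdef\sum_{t}\big\{V_t(x_t)-\alpha_t(x)\pscal{\bar a_{t,i}}{x_t}\big\}.
\]
Both are unconstrained and start at $0$. Only neighboring blocks interact. So
the Lipschitz constants below do not depend on $N$, and in both instances
\begin{equation}\label{eq:Li}
L_i\le C\sup_{t,\tau}\left(1+\|a_{t,i}(\tau)\|+\|a'_{t,i}(\tau)\|\right).
\end{equation}

\begin{lemma}\label{lem:chain}
There is a universal $r_0>0$ such that the following holds under
\eqref{eq:push} with $r\le r_0$.

(i) The clock instance satisfies \eqref{eq:field} for some $B$ with spectrum in
$[1,Cr^{-2}]$ and some $W$ with a $Cr^{-2}$-Lipschitz gradient and
$W(0)-\inf W\le CN\log(1/r)$. If $x_N\notin\cone_N$, then $\|\mf(s)\|\ge1/100$.

(ii) The gradient instance satisfies \eqref{eq:field} for $B=\mathrm I$ and
some $W$ with a $C$-Lipschitz gradient and $W(0)-\inf W\le CN$. If
$x_N\notin\cone_N$, then $\|\mf(s)\|\ge r/46$.
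\end{lemma}
\begin{proof}
(i) \emph{The Lyapunov function.} Let $K=C_1\log(1/r)$, with $C_1$ chosen
below, and
\[
W(s)\eqdef\sum_t\big\{KV_t(x_t)+\alpha_t(x)\,\phi_t(y_t)\big\},\qquad
y_t\eqdef\frac{x_t-A_t(\tau_t)}r.
\]
Set $\rho_t\eqdef\|\nabla V_t(x_t)\|$, $\rho_0\eqdef0$ and
$Q\eqdef\sum_t\rho_t^2+\#\{t:\alpha_t>0\}$. On the support of $\alpha_t$ we
have $|\phi_t(y_t)|\le C\log(1/r)$. By Lemma~\ref{lem:V} and \eqref{eq:push},
the gradient of $\alpha_t\phi_t(y_t)$ is bounded by $C/r$, is
$Cr^{-2}$-Lipschitz, and vanishes where $\alpha_t=0$. This gives the stated
bounds on $W$, and
\begin{equation}\label{eq:Q}
\|\nabla W\|^2\le Cr^{-2}Q,\qquad\|\mf\|^2\le CQ.
\end{equation}

\emph{Dissipation.} We claim that $\pscal{\nabla W}\mf\le-cQ$. A dot denotes
the derivative along $\mf$. The derivative of $KV_t(x_t)$ is at most
$-K\rho_t^2/2+K\alpha_t^2r^{1/2}/2$. Suppose that $\alpha_t>0$, so that
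$\|x_t\|\le1/2$. Since $\dot\tau_t=\alpha_t$, the oscillating part of the push
cancels in $\dot y_t$:
\[
\dot y_t=\frac{-\nabla V_t(x_t)+\alpha_t\bar a_t}r
=-\nabla U_t(x_t/r)-u_t+\frac{\alpha_t\bar a_t}r,
\]
where we used \eqref{eq:VU}. As $\|y_t-x_t/r\|\le3\delta$, we obtain
$\|\dot y_t+\nabla U_t(y_t)\|\le64\delta+1-\alpha_t$. There are two cases.
\begin{itemize}
\item If $\alpha_t=1$, then $\dot\alpha_t=0$, and the derivative of
$\alpha_t\phi_t(y_t)$ is at most $-c_0/2$ by the choice of $\delta$.
\item If $0<\alpha_t<1$, then $|\dot\alpha_t|\le C$, and this derivative is at
most $C\log(1/r)$. One of $\|x_t\|$ and $\|x_{t-1}-2u_{t-1}\|$ lies in
$[1/4,1/2]$, so $\rho_t\vee\rho_{t-1}\ge1/92$ by \eqref{eq:grad}. For a large
universal $C_1$, the derivative is at most
$K(\rho_t^2+\rho_{t-1}^2)/8-c_0/2$.
\end{itemize}
Summing over $t$,
\[
\pscal{\nabla W}\mf\le-\frac K4\sum_t\rho_t^2
-\frac{c_0-Kr^{1/2}}2\,\#\{t:\alpha_t>0\},
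\]
which proves the claim when $r_0$ is small.

\emph{The preconditioner.} By the claim and \eqref{eq:Q}, after multiplying $W$
by a universal constant, $\zeta\eqdef-\nabla W$ satisfies
$\pscal\zeta\mf\ge2\|\mf\|^2$ and $\|\zeta\|^2\le Cr^{-2}\pscal\zeta\mf$. Where
$\mf=0$ we have $\zeta=0$, and we take $B=\mathrm I$. Elsewhere, take
\[
B\eqdef\mathrm I+\frac{(\zeta-\mf)(\zeta-\mf)^T}{\pscal{\zeta-\mf}\mf}.
\]
Then $B\mf=\zeta$. Since $\pscal{\zeta-\mf}\mf\ge\pscal\zeta\mf/2$ and
$\|\zeta-\mf\|\le\|\zeta\|$, the spectrum of $B$ lies in $[1,Cr^{-2}]$.

\emph{No small field.} Suppose that $x_N\notin\cone_N$, and let $t$ be the
first index with $\|x_t-2u_t\|>1/4$. If $\|x_t\|\le1/4$, then $\alpha_t=1$ and
the clock gives $\|\mf\|\ge1$. Otherwise $\rho_t\ge1/92$, and
$\|\mf\|\ge1/92-r^{1/4}\ge1/100$.

(ii) Take $W=n^{-1}\sum_iW_i$. Its bounds follow from $\|\bar a_t\|\le2r$.
Choose $t$ as above. If $\|x_t\|\le1/4$, then $\alpha_t=1$, $\alpha_{t+1}=0$,
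and the block $t$ of $\mf$ is $-\nabla V_t(x_t)+\bar a_t$. Its norm is at least
$r/23-\delta r\ge r/46$, by \eqref{eq:VU} and \eqref{eq:grad}. Otherwise this
block has norm at least $1/92-Cr\ge r/46$.
\end{proof}

\subsection{Hiding the push}
Let $m_0\eqdef\lceil4/\delta^2\rceil$, and let $m$ be an integer with
\begin{equation}\label{eq:m}
m_0\le m\le2m_0r^{-2/3}.
\end{equation}
Set $M\eqdef nm$ and $\beta\eqdef2/(\delta\sqrt M)\le1$. Independently for each
$t$, draw $u_t$ uniformly in $\{\pm d^{-1/2}\}^d$. Given $u_t$, draw i.i.d.\
vectors $\xi_{t,k,i}\in\{\pm d^{-1/2}\}^d$, for $0\le k<m$ and $1\le i\le n$,
with independent coordinates and mean $\beta u_t$. With
$\psi(z)\eqdef2\sin^2(\pi z)$, set
\[
a_{t,i}(\tau)\eqdef(r/\beta)\,\psi(m\tau)\,\xi_{t,k,i},\qquad
k=\lfloor m\tau\rfloor\bmod m.
\]
These functions are $C^1$ and $1$-periodic. By \eqref{eq:Li},
\begin{equation}\label{eq:Li2}
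L_i\le C(1+r\sqrt n\,m^{3/2}).
\end{equation}

\begin{lemma}\label{lem:valid}
After decreasing the universal constant $r_0$ if necessary, \eqref{eq:push}
holds with probability at least $1-Ne^{-d/2}$.
\end{lemma}
\begin{proof}
Fix $t$ and $u_t$. Let $\Sigma_0,\dots,\Sigma_M$ be the partial sums of the
vectors $\xi_{t,k,i}-\beta u_t$, in the lexicographic order of $(k,i)$. The
coordinates of $\sqrt{d/M}\,\Sigma_M$ are independent and $1$-sub-Gaussian by
Hoeffding's lemma. Thus $\PE\exp(d\|\Sigma_M\|^2/(4M))\le2^{d/2}$. By Doob's
inequality, $\max_j\|\Sigma_j\|\le2\sqrt M$ outside an event of probability at
most $2^{d/2}e^{-d}\le e^{-d/2}$. Assume this bound.

For $\tau\in[0,1]$, the vector
$\int_0^\tau a_t-ru_t\int_0^\tau\psi(mz)\,\mathrm dz$ is $r/(\beta M)$ times a
convex combination of two of the $\Sigma_j$'s. So its norm is at most
$\delta r$. Also $\int_0^\tau\psi(mz)\,\mathrm dz$ is within
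$1/(2\pi m)\le\delta$ of $\tau$, and equals $1$ at $\tau=1$. This proves the
first two bounds in \eqref{eq:push}. On each interval $[k/m,(k+1)/m]$, $a_t$ is
$\psi(m\tau)$ times a vector of norm at most $r+2\delta rm\le2rm$. Hence
$\|a_t\|\le4rm$ and $\|a_t'\|\le4\pi rm^2$, and \eqref{eq:m} gives the last two
bounds.
\end{proof}

For each $t$, a query involves at most $\mathsf w$ of the vectors
$\xi_{t,k,i}$, where $\mathsf w=1$ for the clock instance and $\mathsf w=m$ for
the gradient instance. Set
\[
p\eqdef1+\lfloor1/(16\mathsf w\beta^2)\rfloor\ge c\,nm/\mathsf w.
\]

\begin{lemma}\label{lem:hide}
For any algorithm, the probability that it makes fewer than $Np$ queries and
returns a point with $x_N\in\cone_N$ is at most $N^2p\,e^{-d/32}$.
\end{lemma}
\begin{proof}
Count the output as one more query, and split the first $Np$ queries into $N$
phases of length $p$. In a simulated run, answer each query of phase $t$ by
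replacing $\nabla V_{t'}(x_{t'})$ with $x_{t'}$ for $t'\ge t$, and
$\alpha_{t'}$ with $0$ for $t'>t$. This is the true answer unless
$x_{t'}\in\cone_{t'}$ for some $t'\ge t$; call such a query \emph{early}. The
true and simulated runs make the same queries up to and including the first
early one. An output with $x_N\in\cone_N$ is early. So it suffices to bound the
probability of an early query in the simulated run.

Fix $t$ and a query of one of the phases $1,\dots,t$. It is a function of the
random seed, of the data of the blocks $1,\dots,t-1$, and of at most
$j\eqdef(p-1)\mathsf w\le1/(16\beta^2)$ vectors $\xi_{t,k,i}$. Given $u_t$,
these vectors are i.i.d. Hence, although they are selected adaptively, those
which have been read can be replaced by the first terms of an i.i.d.\ sequence
of length $j$.

Let $\PP_0$ be the law under which these $j$ vectors are uniform and
independent of $u_t$. Under $\PP_0$, the query is independent of $u_t$, and
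Hoeffding's inequality gives $\PP_0(x_t\in\cone_t)\le e^{-d/8}$. The likelihood
ratio has second moment $(1+\beta^2)^{dj}\le e^{d/16}$ under $\PP_0$. By the
Cauchy--Schwarz inequality, $\PP(x_t\in\cone_t)\le e^{-d/32}$. A union bound
over $t$ and over the queries concludes the proof.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{theo:main}}\label{sec:end}
{\bf Rescaling.} Suppose that, under \eqref{eq:push}, one of the two instances
has the following properties for some $R$ and $\Lambda$: $L_i\le R$ for all
$i$; $\nabla W$ is $\mu R$-Lipschitz; $W(0)-\inf W\le CN\Lambda$; and
$\|\mf\|\ge c_1$ when $x_N\notin\cone_N$, with $c_1$ universal. With
$\varsigma\eqdef3\sqrt\epsilon/c_1$, replace $\mf_i(s)$, $W(s)$ and $B(s)$ by
\[
\varsigma\,\mf_i(s/(\varsigma R)),\qquad\varsigma^2R\,W(s/(\varsigma R)),\qquad
B(s/(\varsigma R)).
\]
Then \eqref{eq:field} still holds, $L_i\le1$ and $L_{\dot W}\le\mu$. The
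initial gap is at most $\Delta$ if $N=\lfloor cT/(R\Lambda)\rfloor$, and
$\|\mf\|^2\ge9\epsilon$ when $x_N\notin\cone_N$. Assume that $N\ge1$. Take $d$
so large that the error probabilities in Lemmas~\ref{lem:valid}
and~\ref{lem:hide} are less than $1/10$.

Suppose that an algorithm reaches $\epsilon$-stationarity with at most $Np/4$
expected queries on each instance satisfying \eqref{eq:push}. By Markov's
inequality, the event of Lemma~\ref{lem:hide} then has probability at least
$\frac9{10}(1-\frac14-\frac19)>\frac1{10}$, a contradiction. So the complexity
is at least
\begin{equation}\label{eq:low}
Np/4\ge c\,pT/(R\Lambda).
\end{equation}
In each case below, the condition on $T$ in Theorem~\ref{theo:main} ensures
that $N\ge1$.

\medskip
{\bf Setting (I).} It is enough to build instances with spectrum in
$[1,C\kappa]$. Indeed, replacing $\kappa$ with $\kappa/C\ge1$ changes $\Cx_I$
by a bounded factor and does not increase $\Lambda_I$. Set
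\[
\theta\eqdef\frac n{\Cx_I}=\max\left\{\Big(\frac n\kappa\Big)^{1/2},
\Big(\frac n\kappa\Big)^{1/3},\Big(\frac n\mu\Big)^{1/3},\frac1\mu\right\},
\qquad m_1\eqdef\lceil1/\theta\rceil\le\frac{2(1\vee\theta)}\theta.
\]
Use the clock instance with
\[
m=m_0m_1,\qquad r=r_0\left(1\wedge\frac\theta{\sqrt{nm_1}}\right),\qquad
R=C(1\vee\theta).
\]
If $\theta\ge1$ then $m_1=1$; otherwise $r\le2m_1^{-3/2}$. In both cases
\eqref{eq:m} holds. By \eqref{eq:Li2}, $L_i\le C(1+\theta m_1)\le R$. Next,
\[
r^{-2}\le C\max\left\{1,\ (1\vee\theta)\,n/\theta^3\right\}.
\]
By the definition of $\theta$, this maximum is bounded by each of $\kappa$,
$\mu(1\vee\theta)$ and $n\vee\mu$. So Lemma~\ref{lem:chain}(i) gives a spectrum
in $[1,C\kappa]$, a $\mu R$-Lipschitz gradient if the constant in $R$ is large
enough, and $\Lambda=\Lambda_I$. Finally, $p/R\ge c\,nm_1/(1\vee\theta)\ge
c\,n/\theta=c\,\Cx_I$, and \eqref{eq:low} concludes.

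\medskip
{\bf Setting (E).} Use the gradient instance with $r=r_0$, $m=m_0$,
$R=C(\sqrt n\vee\mu^{-1})$ and $\Lambda=1$. The required properties follow from
\eqref{eq:Li2} and Lemma~\ref{lem:chain}(ii). Since $B=\mathrm I$, evaluating
$B$ gives no information. We have $p/R\ge c\,\Cx_E$, and \eqref{eq:low}
concludes.

\medskip
{\bf Setting (P).} Let $\kappa\ge9$ and
$\lambda^2\eqdef1\vee((\kappa/9)\wedge\mu\sqrt n)$. Undoing the normalization
\eqref{eq:norm}, take the hard instances $(\tilde\mf_i,\tilde W)$ of setting
(E), on $\rset^q$, for the constants
\[
\tilde B=3\mathrm I,\qquad\tilde L=\lambda,\qquad
\tilde L_{\dot W}=\mu/(3\lambda),
\]
and the same $\Delta$ and $\epsilon$. Their parameters are
$\tilde\mu=\mu/(9\lambda^2)$ and $\tilde T=\lambda T/3$. They require at least
\[
c\left(\sqrt n\wedge n\mu/\lambda^2\right)\lambda T\ge c\,\Cx_PT
\]
queries. On $\rset^q\times\rset^q$, define $g=0$ on
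$\Sset=\rset^q\times\{0\}$, and
\[
W(s_1,s_2)=\tilde W(s_1+2\lambda s_2),\quad
\mf_i(s_1,0)=\big(0,\ \tilde\mf_i(s_1)/\lambda\big),\quad
B=3\begin{pmatrix}\mathrm I&\lambda\mathrm I\\
\lambda\mathrm I&2\lambda^2\mathrm I\end{pmatrix}.
\]
The underlying $2\times2$ matrix has determinant $9\lambda^2$ and trace at most
$9\lambda^2$. So the spectrum of $B$ lies in
$[1,9\lambda^2]\subseteq[1,\kappa]$. On $\Sset$, we have
$B\mf=3(\tilde\mf,2\lambda\tilde\mf)=-\nabla W$, this gradient is
$\mu$-Lipschitz, and $L_i\le1$. Thus A\ref{hyp:W} and A\ref{hyp:B} hold; we use
here that, as in \cite{fm21}, they are imposed on $\Sset$ only. The proximal
map is $(s_1,s_2)\mapsto(s_1+\lambda s_2,0)$, so that
$\G(s_1,0)=(\tilde\mf(s_1),0)$. Neither this map nor $B$ depends on the
instance. An algorithm for this problem therefore solves the original one with
the same number of queries. \qed

\subsection{Lower bound in Theorem~\ref{theo:det}}
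Use the clock instance with $r=C/\sqrt\kappa$, where $C$ is chosen so that the
bounds $Cr^{-2}$ of Lemma~\ref{lem:chain}(i) are at most $\kappa\le\mu$. Let
$m=\lceil1/r\rceil$, $p=\lfloor nm/2\rfloor$, $d>Np$ and
\[
a_{t,i}(\tau)=r\,\psi(m\tau/\delta)\,\xi_{t,k,i},\qquad
k=\lfloor m\tau/\delta\rfloor\bmod m.
\]
The vectors $u_t$ and $\xi_{t,k,i}$ are chosen against the given deterministic
algorithm. Answer its queries as in the simulated run of
Lemma~\ref{lem:hide}, setting to $0$ each $\xi_{t,k,i}$ which is read during
phase $t$. At the end of this phase, choose a unit vector $u_t$ orthogonal to
the blocks $x_t$ of all the past queries. At least half of the $\xi_{t,k,i}$'s
are unread. Set them to $z_tu_t$, with $z_t\in[1,2]$ such that
$\bar a_t=ru_t$.

No query is early, so all the answers agree with the final instance. The
function $a_t$ has period $\delta$ and takes its values in the segment
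$[0,4r]u_t$, and $\|a'_{t,i}\|\le C$. Hence \eqref{eq:push} holds and
$L_i\le C$. Rescale as in Section~\ref{sec:end} with $R=C$ and
$\Lambda=\log\kappa$. If the algorithm stops after fewer than $Np$ queries,
then its output satisfies $x_N\notin\cone_N$ and is not $\epsilon$-stationary.
Finally, $Np\ge c\,n\sqrt\kappa\,T/\log\kappa$. \qed

\end{document}
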